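# Central Path Curvature for Redundant Klee–Minty Cubes: A Short Proof with One Repeated Constraint

Claude

*Autonomous unpublished manuscript*

**Summary.** Deza, Terlaky, and Zinchenko showed that exponentially many redundant constraints can make the central path of the $n$-dimensional Klee–Minty cube pass near all $2^n$ vertices, in the order of the simplex path, with total curvature exponential in $n$. We give a short self-contained proof. For a suitable shape of the cube and size of the vertex neighborhoods, it is enough to repeat a single inequality $11n4^n$ times. The same argument covers the original constraints, which are parallel to the facets, and recovers the bounds $O(n2^{3n})$ and $O(n^32^{2n})$ on their number. For all these instances the total curvature is at least $(2^{n-1}-1)\pi/2$, compared with the earlier bound $\frac1{2n}(8/5)^{n-2}$.

**Key words:** Linear programming, central path, Klee–Minty cube, redundant constraints, total curvature

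## 1 Introduction

Let a linear program in $n$ variables be given by $m$ inequalities. Path-following interior-point methods solve it by tracking the central path, and they reduce the duality gap by a constant factor within $O(\sqrt m)$ iterations [20]. The path depends on the inequalities and not only on the feasible region, so redundant constraints can change its shape.

If a $C^2$ curve $\psi:[0,\ell]\to\mathbb R^n$ is parameterized by arc length, its total curvature is

$$K:=\int_0^\ell\|\ddot\psi(l)\|\,dl .$$

Dedieu and Shub [6] conjectured that $K=O(n)$ for central paths.

Deza, Nematollahi, Peyghami, and Terlaky [7] discovered that redundant constraints can pull the central path along the simplex path of the Klee–Minty cube [14], and their number was reduced in [8]. Deza, Terlaky, and Zinchenko [9] proved the theorem that concerns us here. They use $n$ families of constraints parallel to the facets. A total of $O(n2^{3n})$ constraints at equal distances, or $O(n^32^{2n})$ at geometrically decaying distances, makes the path visit a neighborhood of every vertex. For exponentially small neighborhoods they obtain $K\ge\frac1{2n}(8/5)^{n-2}$, which refutes the conjecture.

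The simplest earlier construction known to us is that of Nematollahi and Terlaky [18]. It has $n$ families parallel to the coordinate hyperplanes, each with its own distance and multiplicity, and $O(n2^{2n})$ constraints in all. Variants appear in [19], where all redundant constraints touch the cube, and in [21]. Mut and Terlaky [17] used redundant cubes to bound the number of iterations of a predictor-corrector method from below. On different polytopes, Allamigeon, Benchimol, Gaubert, and Joswig [2] obtained exponential curvature with only $O(n)$ constraints. Kaul and Végh [13] give a direct proof of the related bound on straight line complexity.

We reprove the theorem of [9] for every $n\ge2$, every cube parameter $\varepsilon>0$, and every neighborhood size $\delta>0$ with $\varepsilon+\delta<1/2$. The main simplification is to repeat the one inequality

$$x_1+\frac2\varepsilon\,x_2+\dots+\Big(\frac2\varepsilon\Big)^{n-1}x_n\ge0 .$$

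The gradient of its barrier term has a fixed direction. Hence there are no distances to choose and no system of multiplicities to solve. For $\varepsilon=(n-1)/(2n)$ and $\delta=1/(4n)$ the number of copies has the same order as the count in [18]. The second simplification concerns the curvature. We estimate no angles inside a narrow tube, and use only that a long curve in a small ball must bend.

Several ingredients come from earlier work. Proposition 1 condenses the manipulation of the optimality conditions in [9, Propositions 7.1 and 7.2], which goes back to [7, 8]. The inequality between length and curvature is classical [10, 5]. Our linear form is akin to those in exponential examples for parametric linear programming [16, 12]. Closest is the example of Gärtner, Helbling, Ota, and Takahashi [11], who show that $x_n$ and a form with geometrically growing coefficients project this cube onto a $2^n$-gon. Central paths are related to such projections in [3]. We have not found the single repeated constraint in the literature.

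Section 2 gives a condition on the redundant constraints and deduces the shape and curvature of the path from it. Section 3 checks the condition for the single inequality, which completes the short proof. Section 4 checks it for the constraints of [9], and Section 5 concludes.

## 2 A Sufficient Condition for Bending the Central Path, and the Curvature

Throughout, $n\ge2$, $\varepsilon,\delta>0$, and $\varepsilon+\delta<1/2$. With $x_0:=0$, put

$$s_k:=x_k-\varepsilon x_{k-1},\qquad \bar s_k:=1-x_k-\varepsilon x_{k-1},\qquad \delta_k:=\varepsilon^{k-1}\delta,\qquad k=1,\dots,n.$$

The Klee–Minty cube is $\mathcal C:=\{x: s_k\ge0,\ \bar s_k\ge0\text{ for all }k\}\subset[0,1]^n$. We write its faces as words in $\{0,1,*\}^n$. The $k$th letter is $0$ if $s_k=0$ on the face, $1$ if $\bar s_k=0$ on the face, and $*$ otherwise.

The neighborhood $\mathcal N(F)$ of a face $F$ consists of the points of $\mathcal C$ with $s_k\le\delta_k$ wherever $F$ has the letter $0$, and $\bar s_k\le\delta_k$ wherever it has the letter $1$. For vertices these are the $\delta$-neighborhoods of [9]. Since $s_k+\bar s_k\ge1-2\varepsilon>2\delta_k$, disjoint faces have disjoint neighborhoods. If two edges meet in a vertex $v$, their neighborhoods intersect in $\mathcal N(v)$.

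The *simplex path* consists of the edges

$$*\,u\qquad\text{and}\qquad 0^{k-2}\,1*u\quad(2\le k\le n), \tag{1}$$

where $u$ is any binary word of the appropriate length. These edges form a path through all vertices, from $0^{n-1}1$ to $0^n$. Indeed, by induction, one traverses the path of dimension $n-1$ backward with last letter $1$, crosses the edge $0^{n-2}1*$, and traverses it forward with last letter $0$. Let $v_0,\dots,v_M$ be the vertices in this order, where $M=2^n-1$, and let $E_i$ be the edge from $v_{i-1}$ to $v_i$. The *tube* around the simplex path is

$$\mathcal T:=\mathcal N(E_1)\cup\dots\cup\mathcal N(E_M).$$

Consider the problem

$$\min x_n\quad\text{subject to}\quad x\in\mathcal C,\qquad r_i(x)\ge0,\quad i=1,\dots,N,$$

where the $r_i$ are nonconstant affine functions that are nonnegative on $\mathcal C$. Put $R:=\sum_i\ln r_i$. For $t\ge0$ let $x(t)$ maximize

$$\sum_{k=1}^n(\ln s_k+\ln\bar s_k)+R(x)-t\,x_n$$

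over the interior of $\mathcal C$. The central path $\mathcal P$ is the closure of this curve. It starts at the analytic center $x(0)$ and tends to the unique optimal solution $v_M=\mathbf 0$. The Hessian is negative definite, so by the implicit function theorem $x(t)$ is smooth with nonzero derivative.

Introduce the scaled quantities

$$a_k:=\frac{\delta_k}{s_k},\qquad b_k:=\frac{\delta_k}{\bar s_k},\qquad w_k:=\delta_k\frac{\partial R}{\partial x_k},\qquad k=1,\dots,n,$$

together with $a_{n+1}:=\delta_nt$ and $b_{n+1}:=0$. Thus $s_k\le\delta_k$ means $a_k\ge1$, and $\bar s_k\le\delta_k$ means $b_k\ge1$. After multiplication by $\delta_k$, the $k$th optimality condition at $x(t)$ reads

$$a_k-b_k+w_k=a_{k+1}+b_{k+1},\qquad k=1,\dots,n. \tag{2}$$

Our only requirement on the redundant constraints is that, throughout the interior of $\mathcal C$,

$$w_k\ge w_1+\dots+w_{k-1}+3,\qquad k=1,\dots,n. \tag{3}$$

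In particular, all $w_k$ are then positive.

**Proposition 1.** *Assume (3), and let $1\le k\le n$. If $a_{k+1}+b_{k+1}\le2$ at $x(t)$, then $b_k>1$, and $a_j>1$ for all $j<k$.*

*Proof.* By (2) and (3),

$$b_k>w_k-2\ge w_1+\dots+w_{k-1}+1 .$$

For $j<k$, equation (2) gives $a_j>a_{j+1}+b_{j+1}-w_j$. Chaining these inequalities yields $a_j>b_k-(w_j+\dots+w_{k-1})>1$. $\square$

**Corollary 1.** *Assume (3). Then $\mathcal P\subset\mathcal T$, and there are $0=t_0<t_1<\dots<t_M$ with $x(t_i)\in\mathcal N(v_i)$ for all $i$.*

*Proof.* Proposition 1 with $t=0$ and $k=n$ gives $x(0)\in\mathcal N(v_0)$.

For any $t$, let $k$ be the largest index in $\{2,\dots,n\}$ with $a_k,b_k\le1$, and let $k=1$ if there is none. For $k<j\le n$, one of $a_j,b_j$ exceeds $1$. If $k\ge2$, Proposition 1 applied to $k-1$ gives $b_{k-1}>1$ and $a_1,\dots,a_{k-2}>1$. So $x(t)$ lies in the neighborhood of an edge of the form (1), and $\mathcal P\subset\mathcal T$.

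For $1\le i<M$, the closed sets

$$\mathcal N(E_1)\cup\dots\cup\mathcal N(E_i)\qquad\text{and}\qquad\mathcal N(E_{i+1})\cup\dots\cup\mathcal N(E_M)$$

cover $\mathcal P$ and intersect in $\mathcal N(v_i)$. The path starts outside the second set and eventually enters it. At the first time $t_i$ when it does, it lies in both sets by continuity, so $x(t_i)\in\mathcal N(v_i)$. The second set shrinks as $i$ grows, and the $\mathcal N(v_i)$ are disjoint, so the $t_i$ increase strictly. Any sufficiently large time serves as $t_M$. $\square$

**Remark 1.** The tube $\mathcal T_\delta$ of [9] differs from $\mathcal T$ only in that some of its defining inequalities are strict. The proof gives strict inequalities, so $\mathcal P\subset\mathcal T_\delta$ as well.

**Corollary 2.** *Assume (3). Then the total curvature of $\mathcal P$ satisfies*

$$K\ge(1-2\delta)\frac{2^n}{\sqrt n}-2 .$$

*Proof.* Let $\psi:[0,\ell]\to[0,1]^n$ parameterize the arc from $x(t_0)$ to $x(t_M)$ by arc length. For each of the $2^{n-1}$ edges $E_i$ of the form $*\,u$, the coordinate $x_1$ changes by at least $1-2\delta$ between $t_{i-1}$ and $t_i$. Hence $\ell\ge(1-2\delta)2^{n-1}$. Let $y$ be the center of $[0,1]^n$, so that $\|\psi-y\|\le\sqrt n/2$. Integration by parts gives

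$$\ell=\int_0^\ell\dot\psi^T\dot\psi\,dl=\Big[(\psi-y)^T\dot\psi\Big]_0^\ell-\int_0^\ell(\psi-y)^T\ddot\psi\,dl\le\frac{\sqrt n}{2}\,(2+K).\qquad\square$$

For $\delta\le1/50$ we get $K\ge2^{n-2}/\sqrt n$, because $2^n/\sqrt n\ge2\sqrt2$. This exceeds the bound $\frac1{2n}(8/5)^{n-2}$ of [9, Corollary 7.2], where $\delta=\frac1{32n^2}(4/5)^{n-2}\le1/128$.

The next corollary is therefore not needed for the theorem of [9], but it removes the factor $\sqrt n$. It uses a classical fact, applied to central paths in [2]: the total curvature of a regular $C^2$ arc is at least the sum of the turning angles of any polygon inscribed in it in order [15, 1].

**Corollary 3.** *Assume (3). Then $K\ge(2^{n-1}-1)\pi/2$.*

*Proof.* Inscribe the polygon $x(t_0),\dots,x(t_M)$. The edges $*\,u$ are the $E_i$ with $i$ odd. For such $i$ put $z:=x(t_i)-x(t_{i-1})$. Then $|z_1|\ge1-2\delta>2\varepsilon$, and the sign of $z_1$ alternates from one odd $i$ to the next.

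Both endpoints lie in $\mathcal N(E_i)$, so $|z_k|\le\varepsilon|z_{k-1}|+\delta_k$ for $k\ge2$. Summing, with $Z:=\sum_{k\ge2}|z_k|$, we get

$$(1-\varepsilon)Z\le\varepsilon|z_1|+2\varepsilon\delta\le(\varepsilon+\delta)|z_1|\le|z_1|/2 .$$

Thus $Z\le|z_1|$, and $z$ makes an angle of at most $\pi/4$ with the positive or the negative $x_1$-axis, alternately. The polygon therefore turns by at least $\pi/2$ between consecutive odd sides. There are $2^{n-1}-1$ such pairs of sides. $\square$

## 3 One Repeated Hyperplane

**Proposition 2.** *Let the redundant constraints be $N\ge(4/\delta)(2/\varepsilon)^{n-1}$ copies of*

$$r(x):=\sum_{k=1}^n\Big(\frac2\varepsilon\Big)^{k-1}x_k\ge0 .$$

*Then (3) holds, and so do the conclusions of Corollaries 1–3.*

*Proof.* In the interior of $\mathcal C$ we have $0<r<\frac43(2/\varepsilon)^{n-1}$, so $\theta:=\delta N/r\ge3$. Since $R=N\ln r$, we have $w_k=2^{k-1}\theta$. Hence $w_k-(w_1+\dots+w_{k-1})=\theta\ge3$. $\square$

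For the counts here and below we take

$$\varepsilon=\frac{n-1}{2n},\qquad\delta=\frac1{4n},\qquad\text{so that}\quad(2\varepsilon)^{1-k}<e\quad\text{for }k\le n. \tag{4}$$

Then $(4/\delta)(2/\varepsilon)^{n-1}<4en4^n$, so $N=11n4^n$ copies suffice. The hyperplane $r=0$ touches the cube at the optimal vertex. This completes the short proof.

## 4 Hyperplanes Parallel to the Facets

In [9] the constraint $d_k+s_k\ge0$ is repeated $h_k$ times, where $d_k>0$ and $k=1,\dots,n$. Put $c_k:=\delta_kh_k/(d_k+s_k)$ and $c_{n+1}:=0$. Then $w_k=c_k-c_{k+1}$. The sum in (3) telescopes, and (3) becomes

$$2c_k-c_{k+1}-c_1\ge3,\qquad k=1,\dots,n. \tag{5}$$

Since $0\le s_k\le1$ on $\mathcal C$,

$$\frac{\delta_kh_k}{d_k+1}\le c_k\le\frac{\delta_kh_k}{d_k}. \tag{6}$$

### 4.1 An Explicit Formula

One formula serves for both distance models of [9].

**Proposition 3.** *Suppose that*

$$\sigma:=\sum_{k=1}^n\frac{2^{n+1-k}}{d_k+1}<1 .$$

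*Put $L:=3\cdot2^n/(1-\sigma)$ and $g_1:=1$, and for $k=1,\dots,n$ put*

$$g_{k+1}:=2g_k+2+\frac{2L}{d_k+1},\qquad h_k:=\Big\lfloor\frac{d_k(L-g_k)}{\delta_k}\Big\rfloor .$$

*Then $1\le h_k\le Ld_k/\delta_k$ and (5) holds. Hence so do the conclusions of Corollaries 1–3.*

*Proof.* The recursion gives $g_{n+1}+2=3\cdot2^n+\sigma L=L$, so $1=g_1<\dots<g_{n+1}=L-2$. Also, $\sigma<1$ forces $d_k>1$. The bounds on $h_k$ follow.

Since $\delta_k<g_k$, we have $\delta_kh_k\ge d_k(L-g_k)-g_k$. So (6) gives

$$L-g_k-\frac{L}{d_k+1}\le c_k\le L-g_k ,$$

and the upper bound holds for $k=n+1$ as well. Therefore

$$2c_k-c_{k+1}-c_1\ge g_{k+1}-2g_k-\frac{2L}{d_k+1}+g_1=3.\qquad\square$$

Under (4) we have $1/\delta_k<2en2^k$, so the number of redundant constraints satisfies

$$N=\sum_{k=1}^nh_k<2enL\sum_{k=1}^n2^kd_k . \tag{7}$$

### 4.2 Uniform Distances

Take $d_k=3\cdot2^n$, to which the choice in [9] is asymptotic. Then $\sigma<2/3$, so $L<9\cdot2^n$. By (7),

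$$N<108\,e\,n2^{3n}.$$

### 4.3 Geometrically Decaying Distances

Take $d_k=(n-1)2^{n-k+2}$, as in [9]. For $n\ge3$ we have $\sigma<n/(2(n-1))\le3/4$, and for $n=2$ we have $\sigma=38/45$. In both cases $\sigma<6/7$, so $L<21\cdot2^n$. By (7),

$$N<168\,e\,n^32^{2n}.$$

The last two remarks compare these results with the details of [9]. Nothing above depends on them.

**Remark 2.** For these two distance vectors, no choice of $\varepsilon,\delta,h$ satisfying (5) gives a smaller order. Indeed, (3) implies $c_k\ge w_n\ge3\cdot2^{n-1}$. Moreover,

$$\delta_k<2^{-k}(2\varepsilon)^{k-1}(1-2\varepsilon)\le2^{-k}/k .$$

By (6), $h_k\ge k2^{n+k}d_k$. Summing gives $N=\Omega(n2^{3n})$ and $N=\Omega(n^32^{2n})$, respectively.

**Remark 3.** The sufficient conditions of [9] are two linear systems in $h$. The first, $Ah\ge(3/\delta)\mathbf 1$, is obtained from (5) by replacing each $c_j$ with its less favorable bound in (6) and dividing by $\delta$. Here the first row of (5) is read as $c_1-c_2\ge3$. This system alone therefore implies Corollaries 1–3, and the second is unnecessary.

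When $\sigma<1$, our results also cover the particular multiplicities chosen in [9]. The vector $h>0$ of Proposition 3 satisfies the first system, since its proof uses only (6). The off-diagonal entries of $A$ are nonpositive, and such a matrix has a nonnegative inverse whenever it maps some positive vector to a positive vector [4, Chapter 6]. Thus $\tilde h:=A^{-1}\mathbf 1$ satisfies $0\le\tilde h\le\delta h/3$.

The vector chosen in [9] is $\lfloor(3/\delta+\|A\|_\infty)\tilde h\rfloor$, where $\|A\|_\infty$ is the largest absolute row sum. Rounding changes each entry of its image under $A$ by at most $\|A\|_\infty$, so it satisfies the first system. It is at most $2h$, because $d_k>1$ gives $\|A\|_\infty<3$.

## 5 Conclusions

For $\varepsilon+\delta<1/2$, condition (3) keeps the central path in a tube around the simplex path, makes it visit all vertex neighborhoods in order, and forces total curvature $\Omega(2^n)$. With the parameters (4), the condition is met by $O(n2^{2n})$ copies of one constraint. It is also met by the two families of Deza, Terlaky, and Zinchenko, with their bounds on the number of constraints.

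Those authors expected the curvature to have order $2^n$, up to a factor rational in $n$. Corollary 3 proves the lower bound in that prediction. They also suggest that path-following methods need order $2^n$ iterations on such instances. Our results concern the geometry of the path, and we make no claim about iteration counts.
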